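# The Value of Adaptivity in Pool-Based False-Discovery Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a pool of items and a class of candidate sets, we seek a set with a high true positive rate whose false discovery rate (FDR) is at most $\alpha$. Adaptive algorithms for this problem are known to beat uniform sampling. We ask how much they gain over the best design fixed in advance, and show that the worst-case answer has two sharp thresholds. Suppose that $m$ adaptive labels achieve relative error $\epsilon$ on a class of VC dimension $d$, and let $\beta=\alpha+\epsilon(1-\alpha)$. Under stochastic noise, the number of non-adaptive labels needed for error $\epsilon'>\epsilon$ is $\exp(\widetilde\Theta(\min\{d,m\}))$ below $\epsilon'=\epsilon/\beta$. It is $\widetilde\Theta(md)$, up to a ceiling of $2^{\Theta(m)}$, between $\epsilon/\beta$ and $\epsilon+\epsilon/\beta$, and $\widetilde\Theta(m\min\{d,m\})$ beyond that. Under persistent noise the first regime holds at every tolerance. It follows that the adaptive label complexities of the two noise models can differ exponentially.

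## 1 Introduction

In a high-throughput screen, such as the protein design study of [19], measurements made in parallel are cheap compared with measurements made in sequence. Each time the experimenter looks at the data before choosing what to test next, another cycle of synthesis and assay is needed. It is therefore worth knowing how many measurements this feedback can save.

Jain and Jamieson [13] model such a screen as the search for a set, within a given class, that maximizes the true positive rate (TPR) under an FDR constraint. Their adaptive algorithm can need far fewer labels than uniform sampling. However, it has two advantages over that baseline: it reacts to labels, and it samples some items more often than others. The second requires no feedback. The FDR of a small set is an average over few items, and this is known before the experiment begins.

This leaves a basic question. *Once a fixed design may exploit the class, what is adaptivity still worth?* We find that the answer depends on the noise model and, discontinuously, on how much accuracy the fixed design may give up.

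**Contributions.**

1. Under stochastic noise, we turn any adaptive algorithm into a fixed design by recording where it samples on one featureless instance. With an explicit loss in tolerance, this costs a factor of about the VC dimension.
2. For every VC class and either noise model, we show that adaptivity saves at most a polynomial number of labels, however small the loss in tolerance.
3. Our main result determines the worst-case gap in three regimes and locates the boundaries between them exactly. None of these comparisons involves the size of the pool.

### 1.1 Pool Based FDR Control with a Tolerance

We use the model of [13]. Item $i\in[n]$ has an unknown mean $\eta_i$, and each request for its label returns an independent $\mathrm{Ber}(\eta_i)$ draw. Under **stochastic noise** $\eta\in[0,1]^n$, and under **persistent noise** $\eta\in\{0,1\}^n$. The class $\Pi\subseteq2^{[n]}$ contains $\emptyset$, which reports no discoveries, and at least one other set. Its VC dimension is $V(\Pi)$. No relation between $\eta$ and $\Pi$ is assumed.

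Write $\eta(\pi)=\sum_{i\in\pi}\eta_i$, which is proportional to $TPR(\pi)$. The *precision* of a nonempty set is $\eta(\pi)/|\pi|=1-FDR(\pi)$. Fix $\alpha\in(0,1)$ and put $p=1-\alpha$. A set is *feasible* if $\eta(\pi)\ge p|\pi|$. Let $\pi^*_\alpha$ maximize $\eta(\pi)$ over feasible $\pi\in\Pi$, and let $\mathrm{OPT}=\eta(\pi^*_\alpha)$.

> **Problem 1 (FDR Control with Tolerance $\epsilon$).** Given $\epsilon\in(0,1)$, return with probability at least $9/10$ an *$\epsilon$-solution*: a set $\pi\in\Pi$ with $\eta(\pi)\ge(1-\epsilon)\max\{p|\pi|,\mathrm{OPT}\}$.

Thus precision and TPR may each fall short by a factor $1-\epsilon$. The empty set is a solution exactly when no nonempty set is feasible. The tolerated precision and FDR are
$$s=(1-\epsilon)p,\qquad \beta=1-s=\alpha+\epsilon(1-\alpha).$$
Note that $\epsilon<\epsilon/\beta<1$.

Let $A_\epsilon(\Pi)$ be the smallest label budget with which a randomized algorithm solves Problem 1 for every $\eta$. Define $N_\epsilon(\Pi)$ in the same way for *non-adaptive* algorithms, which choose all their requests, possibly at random, before seeing any label.

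> **Problem 2 (Adaptivity Gap).** For $\epsilon<\epsilon'<1$, determine
> $$F(m,d)=\sup\{N_{\epsilon'}(\Pi):\ A_\epsilon(\Pi)\le m,\ V(\Pi)\le d\},$$
> where the supremum is over all pools and classes.

Throughout, $C_0$ denotes an absolute constant, and $c,C>0$ depend only on $\alpha,\epsilon,\epsilon'$. Their values may change from line to line.

## 2 Related Work

**Active FDR Control.** Bennett et al. [1] maximize recall under a precision constraint with persistent labels. Jain and Jamieson [13] prove instance-dependent bounds in both noise models, and Camilleri et al. [2] treat such constraints through adaptive design for linear bandits. For thresholds, non-uniform sampling is used in [14], and in [20] under a monotonicity assumption. We know of no earlier comparison with the best fixed design for general classes.

**Adaptivity in Bandits.** The closest work is by Maiti, Xu and Jamieson [17]. For additive $\epsilon$-best arm identification in linear bandits, they characterize the non-adaptive complexity by a Gaussian width and exhibit a polynomial adaptivity gap. Their bounds imply that the gap there is at most quadratic. Our construction in Appendix C.3 is a combinatorial version of their example. FDR control measures error relative to the size of each set, so part of every set may go unsampled. This is the source of the thresholds and the much larger gaps found here. Hanneke and Wang [11] obtain exponential gaps when the mean vector is restricted to a designed family. Our adaptive algorithms must succeed for every $\eta$.

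**Query Complexity.** Our other constructions borrow the idea of Wegener's monotone address function [21]. We also use block sensitivity [18] and the Parseval bound for list decoding Hadamard codes [9]. Adaptivity can be removed at quadratic cost in dense graph testing [10]. Relaxed sunflowers convert robust local algorithms into sample-based ones, at a cost polynomial in the input length [4, 7]. The cores in our proof of Theorem 2 are in that spirit.

**Experimental Design.** Reading an algorithm's expected sample counts as an allocation is standard in bandit lower bounds [6, 8, 15]. Our estimator is a truncated form of sensitivity sampling [16].

## 3 Fixed Designs from Adaptive Algorithms

A design is a vector of weights $w_i\ge0$ with total $W$. Given $\rho\in(0,1]$, define the *visible part* of a set as
$$\pi^w=\{i\in\pi:\ \rho|\pi|w_i\ge1\}.$$
Algorithm 1 estimates the true positives in the visible part and counts every other item as a false discovery.

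> **Algorithm 1: Fixed-Design FDR Control**
>
> **Input:** design $w$, parameters $\rho,\gamma\in(0,1]$, subclass $\Pi_0\ni\emptyset$, budget $T$, tolerance $\epsilon'$.
>
> Draw $I_1,\dots,I_T$ independently from $w/W$ and request their labels $Y_1,\dots,Y_T$. For $\pi\in\Pi_0$ let
> $$\widehat{TP}(\pi)=\frac WT\sum_{t=1}^T\frac{Y_t\mathbf 1\{I_t\in\pi^w\}}{w_{I_t}}-\gamma\rho|\pi|.$$
> **Output:** a maximizer of $\widehat{TP}$ among the $\pi\in\Pi_0$ with $\widehat{TP}(\pi)\ge(1-\epsilon')p|\pi|$.

To obtain $w$, simulate an adaptive algorithm on the instance where all $\eta_i$ equal one value just below $s$. Take $w_i$ proportional to the expected number of requests for item $i$. This uses no real labels.

**Theorem 1.** *Under stochastic noise, let $A=A_\epsilon(\Pi)$, $d=V(\Pi)$ and $\epsilon'<1$.*

*(i) If $\Gamma:=\epsilon'-\epsilon/\beta>0$, then*
$$N_{\epsilon'}(\Pi)\le C_0\Big(\frac{\epsilon'}{\Gamma}\Big)^2\frac{Ad}{s}\log\frac{2A}{s}.$$

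*(ii) If $\Gamma:=\epsilon'-\epsilon-\epsilon/\beta>0$, then*
$$N_{\epsilon'}(\Pi)\le C_0\Big(\frac{\epsilon'}{\Gamma}\Big)^2\frac{A^2}{s}.$$

To see where $\epsilon/\beta$ comes from, note that on the simulated instance every set misses feasibility by about $\epsilon p$. Raising a mean to one adds about $\beta$ true positives, so altering an $\epsilon p/\beta$ fraction of any set makes it feasible. A correct algorithm cannot neglect a larger fraction. Giving up the neglected items costs a relative error of $\epsilon/\beta$.

Part (ii) also restricts attention to the possible outputs of the adaptive algorithm. This removes $d$ and costs another $\epsilon$. Both bounds are uniform as $\epsilon\to0$ when $\epsilon'$ is a fixed multiple of the relevant threshold.

### 3.1 Comparison with previous FDR Control results

**One Dimensional Thresholds.** Let $\Pi=\{[t]:0\le t\le n\}$. In [13], an instance of this class is used to separate adaptive sampling from the order $n$ labels of uniform sampling. Now take $w_i=1/i$ and $\rho=1$, so that every set is fully visible. By Lemma 1 in the appendix, with $\gamma=\epsilon p/2$,
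$$N_\epsilon(\Pi)=O\big((\epsilon p)^{-2}\log n\,\log\log n\big)$$
in both noise models. Lemma 3 gives $A_\epsilon(\Pi)\ge c\log n$. At fixed tolerance, feedback is therefore worth at most a factor of order $\log\log n$.

**Instance-dependent bounds.** Our quantities are worst cases over $\eta$ for a given class. The bounds of [2, 13] can be smaller on favorable instances, and our results do not conflict with them.

## 4 The Adaptivity Gap

Theorem 1 does not apply when $\epsilon'<\epsilon/\beta$. Nor does it apply under persistent noise, where its simulated instance is not allowed. In these cases we simulate many instances.

We grow a tree of *cores*, which are candidate pieces of $\pi^*_\alpha$. On each core we place as many true positives as we can without creating a good set, and record which further items the adaptive algorithm samples or outputs. Unless the core already supports a good answer under the true $\eta$, these items must include a constant fraction of $\pi^*_\alpha$. The tree therefore has constant depth, and the VC dimension bounds its branching.

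**Theorem 2.** *In either noise model, let $A=A_\epsilon(\Pi)$ and $d=V(\Pi)$. For every $\epsilon'\in(\epsilon,1)$,*
$$N_{\epsilon'}(\Pi)\le\min\{(2A)^{Cd},\,2^A\}.$$

Our main result shows that each of these upper bounds is essentially attained, and that neither threshold in Theorem 1 can be lowered.

**Theorem 3.** *Let $\alpha\in(0,1)$, $0<\epsilon<\epsilon'<1$ and $m,d\ge C$.*

***I.*** *Under persistent noise, and under stochastic noise with $\epsilon'<\epsilon/\beta$, for $d\le m/C$,*
$$(m/d)^{cd}\le F(m,d)\le\min\{m^{Cd},2^m\}.$$

***II.*** *Under stochastic noise with $\epsilon/\beta<\epsilon'<\epsilon+\epsilon/\beta$, for $d\le2^{m/C}$,*
$$\frac{c\,md}{\log(md)}\le F(m,d)\le C\,md\log m.$$

***III.*** *Under stochastic noise with $\epsilon'>\epsilon+\epsilon/\beta$,*
$$c\,m\min\{d,m\}\le F(m,d)\le C\,m\min\{d\log m,m\}.$$

For larger $d$ in regimes I and II, monotonicity in $d$ and Theorem 2 give $F(m,d)=2^{\Theta(m)}$.

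**The first threshold.** In our construction, each set consists of a codeword on a shared board and a private block of items. An adaptive algorithm decodes a short list of codewords and inspects only their private blocks. Decoding fails only when the whole board is rich in positives. Below $\epsilon/\beta$, such a board is itself an acceptable answer. A fixed design cannot know which private blocks will matter, so it must visit nearly all of them.

The threshold depends strongly on $\alpha$. For $\epsilon=0.01$ it is about $0.011$ at $\alpha=0.9$, and about $0.17$ at $\alpha=0.05$. Large gains from feedback thus survive over a much wider range of tolerances when the FDR target is strict.

**The second threshold.** An adaptive algorithm can also spend its own tolerance $\epsilon$ on a part of the set that is expensive to locate. A cheap fixed design then loses both that part and the private block.

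**Comparison of the noise models.** In [13], the persistent noise bound is the stochastic noise bound with each item's contribution capped at one. The actual complexities can be exponentially far apart.

**Corollary 1.** *For $\alpha,\epsilon\in(0,1)$ and all large $m$, there is a class for which $m$ persistent labels identify $\pi^*_\alpha$ exactly, while under stochastic noise $A_\epsilon(\Pi)\ge2^{cm}$.*

**Implementation and limitations.** The design of Theorem 1 can be computed offline and reused. We bound labels only, and the maximization in Algorithm 1 may be hard for complex classes. The logarithmic gaps in Theorem 3 remain open, as does the behavior of $F$ at the boundary values $\epsilon'\in\{\epsilon,\ \epsilon/\beta,\ \epsilon+\epsilon/\beta\}$.

## A Proofs

We use the following coupling throughout. If two instances differ only on a set $D$, the runs of an algorithm on them can be coupled to agree until it samples from $D$. In particular, if the instances have no common solution, a correct algorithm samples from $D$ with probability at least $0.8$.

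### A.1 Confidence Bounds for a Fixed Design

**Lemma 1.** *Let $d=V(\Pi)$ and $W\ge1$. Suppose $\sum_{i\in\pi^w}1/w_i\le(\rho|\pi|)^2$ for all $\pi\in\Pi_0$, which is automatic when $\rho=1$. Suppose also that some $\pi_0\in\Pi_0$ satisfies*
$$\eta(\pi_0^w)\ge(1-\epsilon'+2\gamma\rho/p)\max\{p|\pi_0|,\mathrm{OPT}\}.\tag{1}$$
*If $T\ge C_0W\gamma^{-2}\min\{d\log(2W),\log(2|\Pi_0|)\}$, then Algorithm 1 returns an $\epsilon'$-solution with probability at least $0.95$.*

**Proof.** For nonempty $\pi$ let
$$f_\pi(i,y)=\frac{y\,\mathbf 1\{i\in\pi^w\}}{\rho|\pi|w_i}\in[0,1].$$
Under the sampling distribution, $\mathbb Ef_\pi=\eta(\pi^w)/(W\rho|\pi|)$ and $\mathbb Ef_\pi^2\le1/W$. We claim that with probability $0.95$ all the empirical means are within $\gamma/W$ of their expectations. For the second term of the minimum, this follows from Bernstein's inequality and a union bound.

For the first term, fix $\ell\ge d$ triples $(i,y,u)$. The pattern of the inequalities $f_\pi(i,y)>u$ is determined by the trace of $\pi$ on these items and by at most $2\ell$ threshold conditions on $|\pi|$. By Sauer's lemma there are at most $(2\ell+1)(e\ell/d)^d$ patterns, so the class has pseudo-dimension $O(d)$. By [12], its $L_2(Q)$ covering numbers at radius $r\le1$ are at most $(C_0/r)^v$ for every $Q$, with $v=O(d)$.

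For a $[0,1]$-valued class with these covering numbers and second moments at most $1/W$, Corollary 5.1 of [3] bounds the expected largest deviation by
$$C_0\left(\sqrt{\frac{v\log(2W)}{WT}}+\frac{v\log(2W)}T\right).$$
Markov's inequality proves the claim.

On this event, $\eta(\pi^w)-2\gamma\rho|\pi|\le\widehat{TP}(\pi)\le\eta(\pi)$ for all $\pi\in\Pi_0$. By (1), $\widehat{TP}(\pi_0)\ge(1-\epsilon')\max\{p|\pi_0|,\mathrm{OPT}\}$. Hence $\pi_0$ is eligible, and the output $\hat\pi$ satisfies $\eta(\hat\pi)\ge\widehat{TP}(\hat\pi)\ge(1-\epsilon')\max\{p|\hat\pi|,\mathrm{OPT}\}$. $\square$

### A.2 Proof of Theorem 1

**Lemma 2.** *Under stochastic noise, let $A=A_\epsilon(\Pi)$ and $\epsilon p/\beta<\rho<1$. There is a design with $W=80A/s$ such that every nonempty $\pi\in\Pi$ satisfies*
$$\sum_{i\in\pi}\min\Big\{1,\frac1{\rho|\pi|w_i}\Big\}\le\rho|\pi|.\tag{2}$$

**Proof.** Since $s+\rho\beta>p$, we can choose $s_0\in[s/2,s)$ with $s_0+\rho(1-s_0)\ge p$. On the instance $\eta^0\equiv s_0$ the only solution is $\emptyset$. Take a correct algorithm with budget $A$, let $n_i$ be its expected number of requests for item $i$ on $\eta^0$, and put $w_i=40n_i/s_0$. The total weight is at most $80A/s$. Increasing weights preserves (2), so it suffices to prove (2) for these weights.

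Suppose (2) fails for $\pi$. Scale its summands down to numbers $\Delta_i\in[0,1]$ with sum $\rho|\pi|$, and set $\Delta_i=0$ off $\pi$. Then $w_i\Delta_i\le1/(\rho|\pi|)$, so $\sum_iw_i\Delta_i^2\le1$. Equivalently,
$$\sum_in_i\Delta_i^2\le s_0/40.$$

The set $\pi$ is feasible under $\eta^1=s_0+(1-s_0)\Delta$. Let $D=\{i:\Delta_i>1/2\}$, so that $\sum_{i\in D}n_i\le0.1$. Let $\eta^2$ equal $\eta^0$ on $D$ and $\eta^1$ elsewhere, and write $\mathbb P_j$ for the law of the run on $\eta^j$.

Let $E$ be the event that the algorithm returns $\emptyset$ without sampling from $D$. Then $\mathbb P_0(E)\ge0.8$ and $\mathbb P_2(E)=\mathbb P_1(E)\le0.1$. On the other hand, the chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_2)=\sum_{i\notin D}n_i\,\mathrm{kl}(s_0,\eta_i^1)\le\frac2{s_0}\sum_in_i\Delta_i^2\le\frac1{20}.$$
This contradicts Pinsker's inequality. $\square$

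To prove the theorem, in either part set
$$\rho=p\Big(\frac\epsilon\beta+\frac\Gamma2\Big),\qquad\gamma=\frac{p\Gamma}{4\rho}\in\Big[\frac{\Gamma}{4\epsilon'},\frac12\Big],$$
and take $w$ from Lemma 2. Inequality (2) gives both $\sum_{i\in\pi^w}1/w_i\le(\rho|\pi|)^2$ and $|\pi\setminus\pi^w|\le\rho|\pi|$. The coefficient in (1) is $1-\epsilon'+\Gamma/2$.

For (i), take $\Pi_0=\Pi$ and $\pi_0=\pi^*_\alpha$. Then $\eta(\pi_0^w)\ge(1-\rho/p)\mathrm{OPT}$, which is (1). Lemma 1 gives the bound.

For (ii), draw two independent random seeds for the adaptive algorithm. Each gives a binary decision tree of depth at most $A$. Let $\Pi_0$ consist of $\emptyset$ and the outputs at their leaves, so $|\Pi_0|\le2^{A+1}+1$. For each $\eta$, with probability at least $0.99$ this subclass contains an $\epsilon$-solution $\pi_0$. Then
$$\eta(\pi_0^w)\ge(1-\epsilon-\rho/p)\max\{p|\pi_0|,\mathrm{OPT}\},$$
which is again (1). Apply Lemma 1. $\square$

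## B Proof of Theorem 2

For the bound $2^A$, draw the seed, request one label for each internal node of the resulting decision tree, and then follow the tree.

For the other bound, say that a set has *scale* $k\in\{1,2,4,\dots\}$ if $k\le|\pi|<2k$.

**Lemma 3.** *In either noise model, the sets of $\Pi$ occupy at most $CA_\epsilon(\Pi)$ scales.*

**Proof.** If $S$ scales are occupied, choose $u\ge S/C$ nonempty sets with $|\pi_{j+1}|\ge(2/\alpha)|\pi_j|$. The sets $D_j=\pi_j\setminus\bigcup_{l<j}\pi_l$ are disjoint and satisfy $|D_j|\ge p|\pi_j|$. The instances $0$ and $\mathbf 1_{D_j}$ have no common solution. Hence on $\eta=0$ each $D_j$ is sampled with probability at least $0.8$, and $A_\epsilon(\Pi)\ge0.8u$. $\square$

Fix a correct algorithm with budget $A$ and an occupied scale $k$. Put
$$g=\frac{\epsilon'-\epsilon}3,\qquad\theta=1-\epsilon-2g,\qquad\delta=\min\Big\{\frac\alpha4,\frac{gp}9\Big\},\qquad h=\delta k.$$
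Below, an *instance* is a mean vector allowed by the noise model, and its *mass* is the sum of its entries.

**Step 1: The neighborhood of a core.** Let $\tau$ range over the multiples of $h$ in $[pk/2,2k]$. Call an instance $\zeta$ *$\tau$-barren* if
$$\zeta(\pi')<(\theta+g)\max\{p|\pi'|,\tau\}\quad\text{for all }\pi'\in\Pi.$$
The zero instance is $\tau$-barren.

For $K\subseteq[n]$ with $|K|<2k$, let $\mu_{K,\tau}$ be the supremum of the masses of $\tau$-barren instances supported on $K$. Fix such an instance $\zeta_{K,\tau}$ with mass at least $\mu_{K,\tau}-h$. Let $R(K)$ consist of $K$ and every item $i$ for which, for some $\tau$, the run on $\zeta_{K,\tau}$

* samples $i$ with probability at least $1/(4k)$, or
* returns an $\epsilon$-solution containing $i$ with probability at least $\delta/20$.

For each $\tau$, at most $4kA$ items meet the first condition. Solutions for $\zeta_{K,\tau}$ have size at most $2k/s$, so at most $40k/(s\delta)$ items meet the second. There are at most $2/\delta$ values of $\tau$. Hence $|R(K)|\le CAk$.

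**Step 2: Progress.** Let $\eta$ be an instance for which $\pi=\pi^*_\alpha$ has scale $k$. Say that $K$ *serves* $\eta$ if some $\pi'\in\Pi$ satisfies
$$\eta(\pi'\cap K)\ge\theta\max\{p|\pi'|,\eta(\pi)\}.\tag{3}$$

*Claim. If $|K\setminus\pi|\le h$ and $K$ does not serve $\eta$, then $|(\pi\cap R(K))\setminus K|>2h$.*

Suppose otherwise. Let $\tau$ be the largest multiple of $h$ not exceeding $\eta(\pi)-4h$. Then $\tau>\eta(\pi)-5h\ge pk/2$. Write $\zeta=\zeta_{K,\tau}$ and $\mu=\mu_{K,\tau}$, and let
$$\ell=(\mu-\zeta(K))+|K\setminus\pi|+|(\pi\cap R(K))\setminus K|\le4h.$$

Starting from $\eta\mathbf 1_K$, raise entries on $K$ to obtain an instance $\zeta'$ of mass $\min\{\eta(K)+\ell,|K|\}$. This is also possible under persistent noise, because $\ell$ is then an integer. For $\pi'\in\Pi$, let $M=\max\{p|\pi'|,\eta(\pi)\}$. Since (3) fails and $gM\ge gpk\ge9h$,
$$\zeta'(\pi')<\theta M+4h\le(\theta+g)M-5h\le(\theta+g)\max\{p|\pi'|,\tau\}.$$
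Thus $\zeta'$ is $\tau$-barren, and $\mu\ge\min\{\eta(K)+\ell,|K|\}$.

Now let $D=\pi\setminus R(K)$ and $\xi=\zeta+\mathbf 1_D$. Then
$$\xi(\pi)\ge\mu-\ell+|\pi\setminus K|\ge\min\{\eta(\pi),\,|\pi|-4h\}\ge\max\{p|\pi|,\tau\},$$
where we used $4h\le\alpha k$. So $\pi$ is feasible for $\xi$, and the optimum of $\xi$ is at least $\tau$.

Couple the runs on $\zeta$ and $\xi$. Since $|D|<2k$, the set $D$ is sampled with probability at most $1/2$. Each run fails with probability at most $0.1$. By Markov's inequality, the run on $\zeta$ returns a solution containing more than $h$ items of $D$ with probability at most $2k(\delta/20)/h=0.1$.

These probabilities sum to less than one, so some $\epsilon$-solution $\hat\pi$ for $\xi$ has $|\hat\pi\cap D|\le h$. With $M'=\max\{p|\hat\pi|,\tau\}\ge pk/2$,
$$\zeta(\hat\pi)\ge(1-\epsilon)M'-h\ge(\theta+g)M'.$$
This contradicts the barrenness of $\zeta$ and proves the claim.

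**Step 3: The tree of cores.** Haussler's theorem [12] states that a class of VC dimension at most $d$ on a ground set $R$ contains a net of Hamming radius $r|R|$ and size at most $e(d+1)(2e/r)^d$, for $0<r\le1$.

Build a tree of depth $\lceil2/\delta\rceil$ with root $\emptyset$. The children of a core $K$ form such a net, of radius at most $h$, for the traces on $R(K)$ of the sets of scale $k$. Every core has fewer than $2k$ items and at most $(CA)^d$ children. The union $U_k$ of all cores therefore has size at most $k(2A)^{Cd}$.

Let $\eta$ and $\pi$ be as in Step 2. Starting at the root, move from $K$ to a child $K'$ within distance $h$ of $\pi\cap R(K)$. Each step preserves $|K'\setminus\pi|\le h$. If $K$ does not serve $\eta$, the claim gives
$$|K'\cap\pi|\ge|\pi\cap R(K)|-h>|K\cap\pi|+h.$$
Since $|\pi|<2k$, this cannot happen at every step. Some core therefore serves $\eta$.

**Step 4: The design.** Let $w=\sum_k\mathbf 1_{U_k}/(\theta pk)$, summed over the occupied scales and increased if necessary so that $W\ge1$. By Lemma 3, $W\le(2A)^{Cd}$. Apply Lemma 1 with $\rho=1$, $\gamma=gp/2$ and $\Pi_0=\Pi$. The coefficient in (1) is then $\theta$.

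If $\mathrm{OPT}=0$, the empty set satisfies (1). Otherwise take $K$ and $\pi'$ from (3). We have $|\pi'|\ge\theta\,\mathrm{OPT}\ge\theta pk$, so every item of $\pi'\cap K$ is visible in $\pi'$. Hence $\pi'$ satisfies (1). $\square$

## C Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. We construct classes for the lower bounds.

### C.1 Persistent noise, and Corollary 1

Fix $\rho\in(\epsilon'p,p)$ and $L=\lceil4/(p-\rho)\rceil$. Put
$$k=d,\qquad k_0=k-\lceil\rho k\rceil,\qquad j=\lceil pk\rceil-\lceil\rho k\rceil,\qquad q=\lfloor m/k\rfloor-L.$$
We have $j\le k_0$, and for large $k$ also $(p-\rho)k/2\le j<(1-\epsilon')pk$.

Identify each word of $[q]^{k_0}$ with its graph in the board $B=[k_0]\times[q]$. A word agrees in more than $k/L^2$ places with at most $2^kq^{k_0-k/L^2}$ words. Greedy selection therefore gives a code $\mathcal X$ of size at least $2^{-k}q^{k/L^2}$ whose pairwise intersections have size at most $k/L^2$.

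Give each $X\in\mathcal X$ a private block $P_X$ of $\lceil\rho k\rceil$ new items. Let $\Pi$ consist of $\emptyset$, all $k$-subsets of $B$, and the sets $X\cup P_X$. Every nonempty set has size $k$, so $V(\Pi)\le d$.

**Adaptive algorithm.** Read all of $B$. If it contains at least $k$ positives, any $k$ of them form an optimal set. Otherwise fewer than $L$ codewords contain $j$ or more positives, since $L$ such codewords would together contain at least $Lj-\binom L2k/L^2\ge k$. Only these codewords can extend to feasible sets. Reading their private blocks identifies $\pi^*_\alpha$. The total is at most $(q+L)k\le m$ labels.

**Non-adaptive lower bound.** Let $\eta$ have exactly $j$ positives, all in $X$. Its only $\epsilon'$-solution is $\emptyset$, whereas $X\cup P_X$ is feasible for $\eta+\mathbf 1_{P_X}$. A non-adaptive algorithm must therefore sample each $P_X$ with probability at least $0.8$. Hence $N_{\epsilon'}(\Pi)\ge0.8|\mathcal X|\ge(m/d)^{cd}$ when $m/d\ge C$.

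For Corollary 1, take this class with $\epsilon'=(1+\epsilon/\beta)/2$ and $d=\lfloor m/C\rfloor$. The bound $N_{\epsilon'}(\Pi)\ge2^{cm}$ also holds under stochastic noise, which includes the persistent instances. Theorem 1(i) then forces $A_\epsilon(\Pi)\ge2^{cm}$ with a smaller $c$. $\square$

### C.2 Stochastic noise, regimes I and II

The two remaining adaptive algorithms end with the same step.

**Verification.** Suppose all nonempty feasible sets have size $k$, and let $v^*$ be the highest precision among the sets of that size in $\Pi$. Suppose we hold a list $\mathcal L$ of sets of size $k$ which, if $v^*\ge p$, contains one of precision at least $v^*-\epsilon p+2\gamma$.

Estimate all their precisions within $\gamma$, with probability $0.99$, using $O(\gamma^{-2}\log(2|\mathcal L|))$ labels each. Return the best set if its estimate is at least $s+\gamma$, and return $\emptyset$ otherwise. A nonempty output has precision at least $s$. If $v^*\ge p$, the output is nonempty and has precision at least $v^*-\epsilon p\ge(1-\epsilon)v^*$. In every case it is an $\epsilon$-solution.

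**The class.** Choose rational numbers $\rho,\sigma$ with
$$0<\rho<\epsilon p/\beta,\qquad0\le\sigma<\epsilon p,\qquad\epsilon'p<\rho+\sigma<p.$$
This is possible with $\sigma=0$ in regime I and with $\sigma>0$ in regime II. Let $J$ be a positive integer with $\rho J$ and $\sigma J$ integers. Let $r\ge2$, and let $q\ge C$ be a power of two.

The board $B$ has $(1-\rho)J$ rows, each a copy of $\mathbb F_q^r$. The first $\sigma J$ rows are called *free*. Let $\Lambda$ contain one nonzero vector from each line through the origin in $\mathbb F_q^r$, so $|\Lambda|\ge q^{r-1}$. Each direction $a\in\Lambda$ has a private block $P_a$ of $\rho Jq^{r-1}$ new items.

A *shift* $u$ assigns an element of $\mathbb F_q$ to each free row and zero to every other row. The class $\Pi$ consists of $\emptyset$, $B$, and the sets
$$\pi_{a,u}=\{(x,y)\in B:\langle a,y\rangle=u(x)\}\cup P_a,$$
where $x$ denotes the row. Each $\pi_{a,u}$ has size $k=Jq^{r-1}$, and $|B|=(1-\rho)qk$.

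**Lemma 4.** *This class has $V(\Pi)\le r+\sigma J$ and $A_\epsilon(\Pi)\le Cqr\log q$. Moreover, $N_{\epsilon'}(\Pi)\ge q^{r-1}/10$ if $\sigma=0$, and $N_{\epsilon'}(\Pi)\ge c\min\{q^{r-1},Jq\}$ if $\sigma>0$.*

**Proof.**

*VC dimension.* Let $S$ be shattered, with $|S|\ge2$. If $S$ contains an item of some $P_a$, the rest of $S$ is shattered by the sets $\pi_{a,u}$ with this $a$. Those items must lie in distinct free rows, so $|S|\le1+\sigma J$.

Otherwise $S\subseteq B$. An item $(x,y)$ belongs to $\pi_{a,u}$ exactly when the linear form $\langle a,y\rangle-u(x)$ vanishes at $(a,u)\in\mathbb F_q^{r+\sigma J}$. For each item of $S$, some $\pi_{a,u}$ omits it and contains all the others. The forms are therefore linearly independent, and $|S|\le r+\sigma J$.

*Adaptive algorithm.* Let $t_0=(p-\rho)/(1-\rho)<p$. The board part of a feasible $\pi_{a,u}$ has precision at least $t_0$. The condition $\rho<\epsilon p/\beta$ is equivalent to $t_0>s$. Set
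$$\gamma=\min\{(t_0-s)/6,\ (\epsilon p-\sigma)/2\}.$$

First estimate the precision $t$ of $B$ within $\gamma$, with probability $0.99$. If the estimate is at least $s+\gamma$, return $B$. This is a solution, because $\eta(B)\ge s|B|\ge k$ for large $q$. Otherwise $t<s+2\gamma\le t_0-4\gamma$, and $B$ is infeasible.

Define the *excess* of an affine hyperplane in a row as its precision minus that of the row. Draw $\lceil5/\gamma\rceil$ rows independently and uniformly. In each, estimate the excesses of all hyperplanes from uniformly sampled items. A row has at most $2q^r$ hyperplanes $H$, and the estimator $qY\mathbf 1\{I\in H\}$ is bounded by $q$ and has second moment at most $q$. By Bernstein's inequality, $Cqr\log q$ labels make all the estimates accurate to $\gamma$ with probability $0.99$. List every direction that has a hyperplane with estimated excess at least $2\gamma$.

This list is short. Within a row, take $y$ uniform and let $\phi_a=\mathbb E[\eta\mid\langle a,y\rangle]-\mathbb E\eta$. The variables $\langle a,y\rangle$, $a\in\Lambda$, are pairwise independent, so the $\phi_a$ are projections of $\eta$ onto mutually orthogonal subspaces. Hence $\sum_a\mathbb E\phi_a^2\le1$. A direction listed from this row has $\mathbb E\phi_a^2\ge\gamma^2/q$, so each row contributes at most $q/\gamma^2$ directions. If one contributes more, the estimates have failed and we stop.

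Suppose $\pi_{a,u}$ has the highest precision $v^*$ and $v^*\ge p$. Its hyperplanes have average excess at least $4\gamma$, so in at least a $\gamma$ fraction of the rows the excess is at least $3\gamma$. With probability at least $1-e^{-5}$ we draw such a row, and then $a$ is listed. The set $\pi_{a,0}$ has precision at least $v^*-\sigma\ge v^*-\epsilon p+2\gamma$.

We finish by verifying the sets $\pi_{a',0}$ for all listed $a'$, using $Cq\log q$ labels. The total failure probability is below $0.1$.

*Non-adaptive lower bound.* Consider a correct algorithm with budget $N\le|\Lambda|/10$. Choose $a$ and $u$ uniformly. Let $\eta$ equal $1$ on the free-row part of $\pi_{a,u}$, equal $(p-\rho-\sigma)/(1-\rho-\sigma)$ on the rest of its board part, and vanish elsewhere.

The set $\pi_{a,u}$ is feasible for $\eta+\mathbf 1_{P_a}$, and $P_a$ is sampled with probability at most $0.1$. By coupling, the run on $\eta$ returns a nonempty $\epsilon'$-solution with probability at least $0.7$.

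Under $\eta$, the set $B$ and all $\pi_{a',u'}$ with $a'\ne a$ have precision at most $1/q<(1-\epsilon')p$. The precision of $\pi_{a,u'}$ is $p-\rho-\sigma+Z/J$, where $Z$ counts the free rows on which $u'=u$. A nonempty solution therefore requires $Z\ge\kappa J$, where $\kappa=\rho+\sigma-\epsilon'p>0$. This is impossible when $\sigma=0$.

When $\sigma>0$, condition on $a$ and on the algorithm's seed. If free row $x$ receives $n_x$ requests, their labels only test whether $u(x)$ equals each of at most $n_x$ fixed values. All other labels are independent of $u(x)$. So $u(x)$ is guessed with probability at most $(n_x+1)/q$. Summing over the free rows gives $0.7\kappa J\le(N+J)/q$. For $q\ge5/\kappa$ this yields $N\ge\kappa Jq/2$. $\square$

In regime I, take $r=d$ and let $q$ be the largest power of two with $Cqd\log q\le m$. Lemma 4 gives $F(m,d)\ge q^{d-1}/10\ge(m/d)^{cd}$ once $m/d$ is large.

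In regime II, choose $J$ with $d/4\le\sigma J\le d/2$. Let $q$ be the largest power of two with $3Cq\log(md)\le m$, and put $r=2+\lceil\log_qd\rceil\le d/2$. The assumptions on $m$ and $d$ make $q$ large enough. Since $r\log q\le3\log(md)$ and $q^{r-1}\ge qd$, Lemma 4 gives $F(m,d)\ge cqd\ge c\,md/\log(md)$.

### C.3 Stochastic noise, regime III

Let $L=\lceil2/(1-\epsilon')\rceil$. The pool $[G]\times[k]\times[L]$ has $G$ groups, each with $k$ rows of $L$ items. A nonempty member of $\Pi$ selects one item from every row of a single group. Thus $V(\Pi)\le k$.

**Adaptive algorithm.** Put $\gamma=\epsilon p/4$. The highest precision $v_g$ in group $g$ is the average of its row maxima. To *probe* a row, sample each of its items a constant number of times, enough that the expected largest estimation error is at most $\gamma/100$.

Treat each group as an arm whose reward is the largest estimate from probing a random row. This reward lies in $[0,1]$ and has mean within $\gamma/100$ of $v_g$. Median Elimination [5] finds a $\gamma/2$-optimal arm among $G$ with probability $0.99$ in $O(G/\gamma^2)$ pulls. The selected group has $v_g\ge v^*-\gamma$.

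Probe every row of that group and select the item with the highest estimate in each. The expected loss in precision is at most $\gamma/50$, so with probability $0.98$ the resulting set has precision at least $v^*-2\gamma$. Verification completes the algorithm, and $A_\epsilon(\Pi)\le C(G+k)$.

**Non-adaptive lower bound.** Let $\eta$ be the indicator of a uniformly random nonempty member of $\Pi$. With budget $N$, the expected number of sampled rows in its group is at most $N/G$. In an unsampled row, the positive item is selected with probability at most $1/L$. Correctness therefore requires
$$0.9(1-\epsilon')k\le N/G+k/L,$$
which gives $N\ge0.4(1-\epsilon')Gk$. Taking $G=\lfloor m/(2C)\rfloor$ and $k=\min\{d,G\}$ completes the proof of Theorem 3. $\square$
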